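# Minimizing sums of ridge functions with bounded variation of subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider sums and integrals of convex Lipschitz functions of linear forms. Examples are $\ell_1$-regression, the hinge loss and sums of Euclidean norms. We assume that the subgradients vary by at most $M$ on the whole Euclidean space, and that a subgradient can be requested at any point. For every $\delta>0$ we give a randomized black-box method that minimizes such a function over a convex set of diameter $R$ with expected error $C_\delta MR/N^{1-\delta}$ in $N$ oracle calls. The constant depends only on $\delta$. In high dimension, no randomized method can improve on the order $MR/N$. Thus the rate of the smoothing technique is almost attainable for this class without access to its structure.

**Keywords:** non-smooth convex optimization, oracle complexity, dual averaging, smoothing, ridge functions.

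## 1 Introduction

**Motivation.** Let $Q$ be a compact convex set of diameter $R>0$ in a finite-dimensional Euclidean space $E$. We study the problem
$$f^*=\min_{x\in Q}f(x), \tag{1.1}$$
where the convex function $f:E\to\mathbb R$ is known only through a subgradient oracle and satisfies
$$\|g_x-g_y\|\le M\qquad\text{for all }x,y\in E,\ g_x\in\partial f(x),\ g_y\in\partial f(y). \tag{1.2}$$

Nesterov [13] showed that under this condition, even when it is imposed only on $Q$, dual averaging [14] has error $O(MR/\sqrt N)$. The bound is unchanged when a linear function is added to $f$. He was guided by the smoothing technique [12], which has the same invariance and converges as $1/N$, but needs an explicit representation of $f$.

Can a black-box method also reproduce the *rate* of smoothing? For a maximum of affine functions in high dimension it cannot [11]. We answer this question for another standard application of smoothing, the *sums of ridge functions*
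$$f(x)=f(0)+\langle c,x\rangle+\int\big(|\langle a,x\rangle-b|-|b|\big)\,d\mu(a,b). \tag{1.3}$$
Here $\mu$ is a nonnegative measure on $(E\setminus\{0\})\times\mathbb R$ with $\int\|a\|\,d\mu<\infty$. Both $c$ and $\mu$ are unknown.

The class (1.3) contains all sums $\sum_i\psi_i(\langle a_i,x\rangle)$ with convex Lipschitz $\psi_i$. It also contains all sums $\sum_i\|A_ix-b_i\|_p$ with $1\le p\le2$, since these norms are mixtures of absolute values of linear forms.

We prove that under (1.2) and (1.3), for every $\delta>0$, a randomized method with $N$ oracle calls achieves
$$\mathbb Ef(\hat x)-f^*\le C_\delta\,\frac{MR}{N^{1-\delta}}.$$
The method calls the oracle at points outside $Q$. For example, if $f(x)=\|Ax-b\|_1$ and $A$ has $m$ rows, then $M\le2\sqrt m\,\|A\|$. So, up to the factor $C_\delta N^\delta$, we obtain the bound that smoothing gives from $N$ multiplications by $A$ and $A^T$.

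As far as we know, no dimension-free bound better than $MR/\sqrt N$ has been published for this class with general $Q$. Randomized smoothing [5] and its refinement by local variation [4] reduce the number of iterations, but their bounds on the total number of calls remain of order $\varepsilon^{-2}$ for accuracy $\varepsilon$. The faster rates in [2, 8, 9] come from the geometry of a small feasible set, such as the $\ell_1$-ball. Those in [6] require the subgradients to be close to a subspace of low dimension.

Our scheme borrows three ideas. Acceleration is obtained by predicting the next point of an online method, as in [3, 15]. Accurate gradients are stored and corrected by cheaper differences in nested loops, as in [16]. The loops have geometrically distributed lengths, as in [7].

Section 2 collects some one-dimensional inequalities. The method is described in Section 3 and its rate is proved in Section 4. Section 5 gives a lower bound of order $MR/N$.

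**Notations and generalities.** We fix a solution $x^*$ of (1.1). Dividing $f(tv)+f(-tv)-2f(0)\le tM\|v\|$ by $t\to\infty$, we get
$$\int|\langle a,v\rangle|\,d\mu\le\tfrac12M\|v\|,\qquad v\in E. \tag{1.4}$$

The method depends on two integers, $D\ge1$ and $J$. We put
$$K=J^D,\quad T=K^4,\quad L=\lceil\ln^2J\rceil,\quad k=JL,\quad \kappa=(\ln L)^{-1/2},\quad \eta=L^{-D-1},\quad \Lambda=L^{D+4}.$$
*Throughout, $J$ is sufficiently large in terms of $D$ alone.* In particular, $\ln T\le L$ and $\kappa\le\frac12$. The letter $C$ and the symbols $\lesssim$, $\asymp$, $O(\cdot)$ refer to absolute constants.

## 2 Smoothing the absolute value

All variables in this section are real. Define
$$\varphi(p,z)=\frac{z^2}{|p|+|z|},\qquad \Delta(p,z)=|p+z|-|p|-z\operatorname{sign}p,$$
with $\varphi(0,0)=0$. For $p\neq0$, the value $\Delta(p,z)$ equals $2(|z|-|p|)_+$ if $pz<0$, and zero otherwise. For $s\ge1$ we have
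$$|z|-|p|\le\varphi(p,z)\le|z|,\qquad \varphi(p,sz)\ge s\varphi(p,z),\qquad \varphi(p/s,z)\le s\varphi(p,z). \tag{2.1}$$
Moreover,
$$\varphi(p,z)\le2\varphi(p+d,z)+6\varphi(p+d,d). \tag{2.2}$$
Indeed, if $|p+d|\le2|p|$, the first term suffices. Otherwise $|d|\ge|p+d|/2$, so $6\varphi(p+d,d)\ge|p+d|$, and we use $\varphi(p,z)\le|z|\le\varphi(p+d,z)+|p+d|$.

Let $\nu_0$ be the distribution on $(0,\infty)$ with density $2(1+\tau)^{-3}$. Its mean is 1, and $\int(\tau|z|-|p|)_+\,d\nu_0=\varphi(p,z)$. Let $\xi$ be a symmetric random variable with $|\xi|\sim\nu_0$. Then
$$\mathbb E|p+\xi z|=|p|+\varphi(p,z). \tag{2.3}$$

The integer powers of $1+1/L$ lying in $[T^{-2},T^2]$ divide $(0,\infty)$ into $O(L^2)$ *cells*. Let $w_j$ and $\tau_j$ be the mass and the barycenter of the $j$th cell under $\nu_0$. A cell is *inner* if it lies in $[1/T,T]$, and *outer* otherwise. We use three distributions, all with mean 1:

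- $\nu$ is obtained from $\nu_0$ by moving the mass of each outer cell to its barycenter.
- $\hat\nu$ is obtained from $\nu$ by cutting each inner cell into $k$ equal parts and moving the mass of each part to its barycenter.
- $\bar\nu$ has mass $w_j$ at $\tau_j$ for every $j$.

Put $G(p,z)=\int|\tau p+z|\,d\nu(\tau)$, and define $\hat G$ and $\bar G$ in the same way. These functions are jointly convex, and $\bar G\le\hat G\le G$. For $p\ne0$ let
$$B(p,z)=G(p,z)-|p|-z\operatorname{sign}p=\int\Delta(\tau p,z)\,d\nu.$$
Jensen's inequality, applied to compare $\nu$ with the unit mass at 1 and with $\nu_0$, gives
$$\Delta(p,z)\le B(p,z)\le2\varphi(p,z). \tag{2.4}$$
If $pz<0$ and $|z|\ge T^{-3/2}|p|$, then also
$$B(p,z)\gtrsim\varphi(p,z),\qquad B(p/2,z)-B(p,z)\gtrsim\min\{z^2/|p|,\,|p|\}. \tag{2.5}$$
To see this, note that for $\tau\le|z|/(2|p|)$ the two integrands are at least $|z|$ and $\tau|p|$ respectively, and that $\nu([t/2,t])\gtrsim t$ for $4T^{-2}\le t\le1$.

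For $P\neq0$ define
$$X(P,Y)=\begin{cases}\min\{Y^2/|P|,\,|P|\},&\text{if }-Y/P\ge1/(2T),\\ 0,&\text{otherwise.}\end{cases}$$

**Lemma 1** *Let $P\ne0$, $p_j=\tau_jP+Y$, and*
$$\hat u=\int\operatorname{sign}(\tau P+Y)\,d\hat\nu,\qquad \bar u=\sum_jw_j\operatorname{sign}p_j.$$
*In items 1–3 assume that $-Y/P$ is not an atom of $\hat\nu$ or $\bar\nu$. Then for all $z$:*

1. $G(P,Y+z)\ge G(P,Y)+\hat uz-\frac CkX(P,Y)$.
2. $G(P,Y+z)\le G(P,Y)+\hat uz+\big(1+\frac C{\ln L}\big)\sum_jw_jB(p_j/4,z)+\frac CkX(P,Y)$.
3. $|\hat u-\bar u|\le\frac CL(1-|\bar u|)$.
4. $\int\varphi(\tau P+Y,(1+\tau)z)\,d\nu\lesssim L\varphi(P,z)+|z|/T$.
5. *If $P=(p+e)/8$, $Y=y+e$ and $z=y+d$ with $p\ne0$, then*
$$X(P,Y)\lesssim B(p/8,z)-B(p/4,z)+\varphi(p,e)+\varphi(p,d).$$

**Proof:**
Let $t=-Y/P$. When $t\in[1/(2T),2T]$, put
$$w=\frac{t}{L(1+t)^3},\qquad W=\frac{t|P|}L.$$
Then $wW\le X(P,Y)$. Furthermore, on each side of $t$, the $i$th nearest barycenter satisfies
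$$w_j\asymp w,\qquad |p_j|\lesssim iW,\qquad 1\le i\le L/4. \tag{2.6}$$

1. By convexity, $G(P,Y+z)\ge\hat G(P,Y)+\hat uz$. Only the part of an inner cell that contains $t$ contributes to $G(P,Y)-\hat G(P,Y)$. Its contribution is $O(wW/k^2)$.

2. With $u=\int\operatorname{sign}(\tau P+Y)\,d\nu$, we have
$$G(P,Y+z)-G(P,Y)-\hat uz=\int\Delta(\tau P+Y,z)\,d\nu+(u-\hat u)z.$$
Call an inner cell *near* if its distance from $t$ is less than its length. On every other cell, $\nu$-almost everywhere, $\tau P+Y$ has the sign of $p_j$ and absolute value at least $|p_j|/2$. By (2.4), such a cell contributes at most $w_jB(p_j/4,z)$. If no cell is near, then $u=\hat u$ and we are done.

Otherwise $t\in[1/(2T),2T]$, and there are $O(1)$ near cells. They contribute
$$O\big(w\min\{|z|,z^2/W\}\big)=O\big(w\varphi(W,z)\big).$$
Also $|u-\hat u|\lesssim w/k$ and $|z|\le\varphi(W,z)+W$. So it remains to bound $w\varphi(W,z)$.

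If $|z|<W/k$, this quantity is at most $X(P,Y)/k$. If $|z|\ge W/k$, take the barycenters (2.6) on the side where $p_jz<0$. Inequality (2.5) applies to them and gives $B(p_j/4,z)\gtrsim\varphi(W,z)/i$. Summing over $i$, we get
$$\sum_jw_jB(p_j/4,z)\gtrsim w\varphi(W,z)\ln L.$$

3. The difference vanishes unless $t$ lies in an inner cell. In that case it is $O(w)$, while $1-|\bar u|\gtrsim Lw$ by (2.6).

4. Let $m=|z|/|P|>0$. If $m>1$, the integral is at most $2|z|\le4\varphi(P,z)$. Let $m\le1$. The outer cells contribute $O(|z|/T)$. The inner cells contribute at most
$$2|z|m\int_0^T\frac{d\tau}{|\tau-t|+m}\le4|z|m\ln(1+T/m).$$
This is $O(L\varphi(P,z))$ for $m\ge T^{-3}$, and at most $4|z|\sqrt{mT}\le4|z|/T$ for smaller $m$.

5. Assume $X(P,Y)>0$. If $|e|\ge|p|/2$, then $X\le|P|\lesssim\varphi(p,e)$. Otherwise $P$ has the sign of $p$, and $|P|\asymp|p|$. If now $|e|+|d|\ge|Y|/2$, we use the inequality $\min\{v^2/|p|,|p|\}\le2\varphi(p,v)$ for $v=e$ and $v=d$. In the remaining case $pz<0$ and $|z|\ge|Y|/2\gtrsim|p|/T$, so (2.5) applies. □

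## 3 Nested dual averaging

The oracle sees each term of (1.3) only through a sign. An average of many signs, such as $\hat u$, approximates the derivative of the smoothed function $G$. We compute this average only occasionally. Between these computations we use the upper model from item 2 of Lemma 1. That model consists of a few functions of the same type, so the construction can be repeated.

We work in $E\times\mathbb R$ and identify $E$ with $E\times\{0\}$. For $p=(x,\alpha)$ with $\alpha>0$, let $g(p)$ be the answer of the oracle at $x/\alpha$. A *list* $\mathcal P$ is a finite family of pairs $(\omega,p)$, where $\omega>0$ is a weight and $p$ has positive last coordinate. Put $g[\mathcal P]=\sum\omega\,g(p)$.

For $y\in E\times\mathbb R_+$ and $e\in E$, the list $\bar{\mathcal P}(y,e)$ is obtained by replacing each $(\omega,p)\in\mathcal P$ with the pairs
$$\Big(\tfrac12\,\omega\,\bar\nu(\{\tau\}),\ \ \tfrac\tau8(p\pm e)+y\pm e\Big). \tag{3.1}$$
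Here $\tau$ runs over the atoms of $\bar\nu$, and the common sign takes both values. The list $\hat{\mathcal P}(y,e)$ is defined in the same way from $\hat\nu$. Multiplying a list by a number means multiplying its weights.

Fix $\beta>0$. Request a subgradient $g$ at any point, and choose $x_0\in\operatorname{Argmin}_Q\langle g,\cdot\rangle$. As in [13], the first step removes the influence of the linear part:
$$f(x_0)-f^*\le\langle g_{x_0}-g,x_0-x^*\rangle\le MR. \tag{3.2}$$
Let $\pi(s)=\arg\min_{x\in Q}\{\langle s,x\rangle+\frac\beta2\|x-x_0\|^2\}$.

The method has a global *state* $(s,x,d)$, initially equal to $(0,x_0,0)$. The vector $d$ is the error in the last prediction of the next point. Below, $\zeta$ is uniform in the ball of radius $R/\sqrt K$ around the origin of $E$. All random draws are independent.

> **Procedure** $\mathrm{Run}_\ell(\mathcal P,h,\lambda)$, where $h\in E$ and $0<\lambda\le1$.
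>
> **If $\ell=0$,** make one *step*:
>
> 1. Draw $\zeta$. Set $y=\lambda(x,1)+d+\zeta$ and $e=0$.
> 2. Compute $\tilde g=h-g[\mathcal P]+g[\hat{\mathcal P}(y,0)]$.
> 3. Set $s:=s+\lambda\tilde g$, $\ x^+=\pi(s)$, $\ d:=\lambda(x^+-x)-\zeta$, $\ x:=x^+$.
>
> **If $\ell\ge1$,** set $y=0$, $e=0$, $m=L$, and repeat the following *trial*:
>
> 1. Save the state. Compute $h'=h-g[\mathcal P]+(1+\kappa)\,g[\hat{\mathcal P}(y,e)]-\kappa\,g[\bar{\mathcal P}(y,e)]$.
> 2. Get $(y',e')$ from the *child* $\mathrm{Run}_{\ell-1}\big((1+2\kappa)\bar{\mathcal P}(y,e),\,h',\,2^{-m}\lambda\big)$.
> 3. With probability $\eta$, *reject*: restore the state, draw $\xi$, and set $e:=e+\Lambda\xi e'$. Otherwise *accept*: set $y:=y+y'$.
> 4. The trial is *good* if it is accepted and its child is regular. If it is good, set $m:=\max\{m-1,0\}$. Otherwise set $m:=L$.
> 5. With probability $1/J$, stop repeating.
>
> **Output.** Let $d_{\rm in}$ and $d_{\rm out}$ be the values of $d$ at the start and at the end of the run. Return $(y,e^*)$, where $e^*$ is chosen uniformly among $e$, $d_{\rm in}$, $d_{\rm out}$. The run is *regular* if $\ell=0$, or if its last trial is good and began with $m=0$.

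A step is *kept* by a run if it is made within that run and is not undone before the run ends. We write $\lambda_t,\tilde g_t,x_t,x_t^+$ for the quantities of step $t$, and $d_t$ for the new value of $d$. Note that $\|d_t\|\le2R$.

The whole method is as follows. Draw $\zeta_0$ like $\zeta$, put $p_0=(x_0+\zeta_0,1)$, and execute the *main run* $\mathrm{Run}_D(\{(1,p_0)\},g(p_0),1)$. Return
$$\hat x=\frac{1}{1+\Omega}\Big(x_0+\sum_{\rm kept}\lambda_tx_t^+\Big)\in Q,\qquad \Omega=\sum_{\rm kept}\lambda_t. \tag{3.3}$$

Two features of the scheme deserve a comment. The upper model has large curvature on those terms for which some $p_j$ is close to zero. Rejected trials move these numbers away from zero, and the concave term with coefficient $\kappa$ pays for the errors they cause (Lemma 3). The model also has slightly too large a slope. The gradual growth of the weights $2^{-m}$ makes this excess harmless on average (Lemma 4).

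We shall use two identities. First, every run satisfies
$$y+d_{\rm out}-d_{\rm in}=\sum_{\rm kept}\lambda_t(x_t^+,1). \tag{3.4}$$
Second, if $\chi_i\ge0$ is determined before the stopping decision of the $i$th trial of a run, then
$$\mathbb E\sum_i\chi_i=J\,\mathbb E\chi_{\rm last}. \tag{3.5}$$
Expectations concerning a particular run are always conditional on the history before it starts.

Let $n_0$ be the total number of steps, kept or not. Both $n_0$ and $\Omega$ depend only on the coins in items 3 and 5 of the trials. There are at most $Dn_0$ trials. Each step, and item 1 of each trial, makes at most $JL^{O(D)}$ oracle calls.

**Lemma 2**

1. *The event $\mathcal A=\{\Omega\ge\frac12\,4^{-D}K,\ n_0\le LK\}$ has probability at least $32^{-D}/8$.*
2. *Let $\gamma=2-1/L$. Every run satisfies*
$$\mathbb E\|e^*\|^\gamma\le L^{O(D^2)}\,\mathbb E\Big[\|d_{\rm in}\|^\gamma+\sum_{\rm kept}\|d_t\|^\gamma\Big].$$
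3. *With sums over all runs and over all points $q$ queried in them,*
$$\mathbb E\sum\|e^*\|\le L^{O(D^2)}K^2R,\qquad \mathbb E\sum_q\|q-x^*\|\le K^{O(D)}R.$$

**Proof:**
1. Let $\epsilon_\ell$ be the probability that a run of level $\ell$ is not regular. A run is regular if it has at least $L+1$ trials and the last $L+1$ of them are good. Hence
$$\epsilon_0=0,\qquad \epsilon_\ell\le L/J+(L+1)(\eta+\epsilon_{\ell-1}).$$
This gives $\epsilon_\ell\le(4L)^\ell\eta\le\frac12$.

By (3.5), a run has on average at least $J/2$ trials that begin with $m=0$. Each is accepted with probability at least $\frac12$. By induction on the level, $\mathbb E\Omega\ge4^{-D}K$. Also $\Omega\le n_0$, $\mathbb En_0=K$ and $\mathbb En_0^2\le2^DK^2$. The Paley–Zygmund and Markov inequalities give $\mathbb P(\mathcal A)\ge32^{-D}/4-1/L$.

2. We have $\mathbb E|\xi|^\gamma\le4L$. By the parallelogram identity and concavity,
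$$\mathbb E\|e+\xi v\|^\gamma\le\|e\|^\gamma+4L\|v\|^\gamma.$$
Hence the final value of $e$ satisfies $\mathbb E\|e\|^\gamma\le4L\Lambda^2\,\mathbb E\sum_{\rm trials}\|e'\|^\gamma$.

Let $A_\ell$ be the constant in the desired inequality at level $\ell$, so that $A_0=1$. Apply this inequality to all children. A trial is good with probability at least $\frac14$, whatever the past, and a good trial keeps at least one step. So the vectors $d_{\rm in}$ of the children contribute at most four times the expectation in the statement. Their kept steps contribute at most twice that expectation. Thus $A_\ell\le1+24L\Lambda^2A_{\ell-1}$.

3. The first bound follows from item 2, since the expected number of runs is at most $2K$.

For the second, note that all atoms lie in $[T^{-2}/4,3T^2]$. By (3.1), the last coordinate of every queried vector is at least $T^{-O(D)}$. It also follows from (3.1) that $\|q-x^*\|$ is at most $T^{O(D)}$ times the sum of $R(1+\text{number of earlier steps})$ and of the terms $\Lambda|\xi|\,\|e'\|$ over all earlier rejections. At every moment, the conditional expectation of the number of remaining queries is $K^{O(1)}$. It remains to use the first bound. □

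## 4 Rate of convergence

We analyze one term of (1.3) at a time. Fix $(a,b)$, and put
$$r(x,\alpha)=\langle a,x\rangle-\alpha b,\qquad r(x)=r(x,1).$$
*In scalar expressions, the vectors $p,y,e,d$ and their variants stand for their images under $r(\cdot,\cdot)$.*

Almost surely, the images of all vectors in the lists (3.1), and of all $p\pm e$, are nonzero. This holds for $p_0$, and hence inductively at the start of each run. Any later change of such an image ends with the addition of a fresh continuous random term, coming from $\zeta$ or from $\xi$. Thus Lemma 1 is applicable. By Fubini's theorem, almost surely
$$g(p)=c+\int a\operatorname{sign}r(p)\,d\mu\qquad\text{at all queried vectors }p.$$

Consider a run and a vector $p$ from its list. For the current values of $y$ and $e$, put
$$P=(p\pm e)/8,\qquad Y=y\pm e,\qquad p_j=\tau_jP+Y.$$
We write $\operatorname{Av}$ for the average over both signs and, where $j$ appears, over $j$ with weights $w_j$. From now on $\hat u$, $\bar u$ and $X$ denote the quantities of Section 2 averaged over both signs.

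For each step $t$ within the run we define a number $u_t^p$. At level 0 it equals $\hat u$. At higher levels it is
$$u_t^p=U+(1+2\kappa)\operatorname{Av}\big(u_t^{p_j}-\operatorname{sign}p_j\big),\qquad U=(1+\kappa)\hat u-\kappa\bar u, \tag{4.1}$$
where $u_t^{p_j}$ refers to the current child. Induction on the level shows that $\tilde g_t=h+\sum_{\mathcal P}\omega\int a\,(u_t^p-\operatorname{sign}p)\,d\mu$. For the main run this means
$$\tilde g_t=c+\int a\,u_t^{p_0}\,d\mu. \tag{4.2}$$

The next two lemmas show that these numbers can play the role of derivatives of the absolute value.

**Lemma 3** *There is an absolute constant $C_0$ such that, for every run of level $\ell$ and every $p$ in its list,*
$$\mathbb E\sum_{\rm kept}\lambda_t(u_t^p-\operatorname{sign}p)\,r(x_t^+)\ \ge\ \mathbb E\Big[B(p/4,\,y+d_{\rm out})-C_0L\,\varphi(p,e^*)-3^\ell K^{-3}\rho\Big].$$
*Here $\rho$ is the sum of $|\langle a,e^*\rangle|$ over this run and all runs nested in it.*

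**Proof:**
Put $z=y+d_{\rm out}$, and let $X_{\rm end}$ be the final value of $X$. We shall prove that
$$\mathbb E\sum_{\rm kept}\lambda_tu_t^p\,r(x_t^+)\ge\mathbb E\Big[G(\tfrac p8,z)-\tfrac{|p|}8-d_{\rm in}\operatorname{sign}p-\tfrac CLX_{\rm end}-CL\varphi(p,e^*)-3^\ell K^{-3}\rho\Big], \tag{4.3}$$
with $C$ independent of $C_0$. This implies the lemma. Indeed, subtracting $(z-d_{\rm in})\operatorname{sign}p$ and using (3.4) turns the first three terms on the right into $B(p/8,z)$. Item 5 of Lemma 1 then absorbs $X_{\rm end}$. Here and below we use that the expectations of $\varphi(p,e)$, $\varphi(p,d_{\rm in})$ and $\varphi(p,d_{\rm out})$ are at most $3\mathbb E\varphi(p,e^*)$.

*Level 0.* Here $P=p/8$ and $Y=y$. By item 1 of Lemma 1,
$$\hat u(y-d_{\rm in})\ge G(P,y)-G(P,d_{\rm in})-CX/k,$$
$$\hat u\,d_{\rm out}\ge G(P,y)-G(P,y-d_{\rm out})-CX/k.$$
Since $|v+d|+|v-d|-2|v|\le2\varphi(v,d)$, item 4 gives
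$$G(P,z)+G(P,y-d_{\rm out})-2G(P,y)\lesssim L\varphi(p,d_{\rm out})+|d_{\rm out}|/T.$$
Combining these inequalities and bounding $G(P,d_{\rm in})$ by (2.4), we get (4.3).

*Level $\ell\ge1$.* Between trials, consider the potential
$$\Pi=\operatorname{Av}\big[(1+\kappa)G(P,Y+d)-\kappa\bar G(P,Y+d)\big].$$
Since $\bar G\le G$ and $G$ is jointly convex, its final value is at least $G(p/8,z)$. By (2.4), its initial value is at most $|p|/8+d_{\rm in}\operatorname{sign}p+C\varphi(p,d_{\rm in})$.

Consider one trial, conditionally on its past. Let $d$ and $d'$ be the prediction errors before and after the child, let $\rho'$ be the child's value of $\rho$, and put
$$z'=y'+d',\qquad H=\mathbb E\operatorname{Av}\varphi(p_j+d,e').$$
The child returns $e'=d$ with probability at least $1/3$. Hence (2.2) gives
$$\mathbb E\operatorname{Av}\varphi(p_j,e')\le20H,\qquad \operatorname{Av}\varphi(p_j,d)\le60H. \tag{4.4}$$
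The decision to accept or reject is independent of the outcome of the child.

Suppose the trial is accepted. Then $Y+d$ is replaced by $Y+z'$. We apply item 2 of Lemma 1 to $z'$ and item 1 to $d$. For $\bar G$ we use
$$\bar G(P,Y+z')-\bar G(P,Y+d)\ge\sum_jw_j\big[(z'-d)\operatorname{sign}p_j-2\varphi(p_j,d)\big].$$
Since $(1+\kappa)(1+C/\ln L)\le1+2\kappa$, the increment of $\Pi$ is at most
$$U(z'-d)+(1+2\kappa)\operatorname{Av}B(p_j/4,z')+2\kappa\operatorname{Av}\varphi(p_j,d)+CX/k.$$
On the other hand, by (4.1), (3.4) and the lemma for the child, the expected contribution of this trial to the left-hand side of (4.3) is at least
$$\mathbb E\Big[U(z'-d)+(1+2\kappa)\operatorname{Av}B(p_j/4,z')-2C_0L\operatorname{Av}\varphi(p_j,e')-2\cdot3^{\ell-1}K^{-3}\rho'\Big].$$
By (4.4), the contribution minus the increment of $\Pi$ has expectation at least
$$-(40C_0L+60)H-CX/k-2\cdot3^{\ell-1}K^{-3}\,\mathbb E\rho'. \tag{4.5}$$

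Suppose the trial is rejected. Then it contributes nothing, and each number $\tau P+Y+d$ is shifted by $\pm(1+\tau/8)\Lambda\xi e'$. By (2.3), (2.1) and item 4 of Lemma 1, the expected decrease of $\Pi$ is at least
$$\kappa\Lambda H-CL\,\mathbb E\operatorname{Av}\varphi(p\pm e,\Lambda e')-C\Lambda\,\mathbb E|e'|/T. \tag{4.6}$$

Now combine (4.5) and (4.6) with weights $1-\eta$ and $\eta$. The coefficient of $H$ is nonnegative, because $\eta\kappa\Lambda=\kappa L^3$. It remains to sum the other terms over the trials.

- By (2.3), $\eta\,\mathbb E\operatorname{Av}\varphi(p\pm e,\Lambda e')$ is the expected increment of $\operatorname{Av}|p\pm e|=\max\{|p|,|e|\}$. So these terms sum to $\mathbb E(|e|-|p|)_+\le\mathbb E\varphi(p,e)$, with the final value of $e$.
- The initial value of $X$ is zero. By (3.5), the terms $X/k$ sum to at most $(J/k)\,\mathbb EX_{\rm end}=\mathbb EX_{\rm end}/L$.
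- Since $C\Lambda/T\le K^{-3}$, the remainders sum to at most $3^\ell K^{-3}\,\mathbb E\rho$.

Together with the bounds on the initial and final values of $\Pi$, this proves (4.3). □

The numbers $u_t^p$ may lie outside $[-1,1]$. We now show that on average they almost stay inside.

**Lemma 4** *Let $\theta=1/400$ and $\sigma=\pm1$. For every run $\mathrm{Run}_\ell(\mathcal P,h,\lambda)$ and every $p$ in its list,*
$$\mathbb E\sum_{\rm kept}\lambda_t(1+\sigma u_t^p)\ \ge\ \theta^{\ell+1}\lambda J^\ell\,\mathbb P\big(\text{the run is regular},\ \sigma(p+y)\ge0\big)-2^{-L}(3J)^\ell\,\mathbb En_\sigma.$$
*Here $n_\sigma$ is the number of queries $q$ within the run for which $\sigma r(q)>0$.*

**Proof:**
By symmetry, let $\sigma=1$. Put $S=\operatorname{Av}\mathbf 1[p_j>0]$, so that $1+\bar u=2S$.

Suppose $p+y\ge0$, and choose the sign for which $\pm e\ge0$. Then $\tau P+Y\ge(\tau/8-1)p$. This is positive for all $\tau>8$ if $p>0$, and for all $\tau<8$ if $p<0$. Both sets have mass at least $1/100$ under $\bar\nu$ and $\hat\nu$. This proves the case $\ell=0$. It also shows that
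$$p+y\ge0\quad\Longrightarrow\quad S\ge1/200. \tag{4.7}$$

Let $\ell\ge1$. By (4.1) and item 3 of Lemma 1,
$$\begin{aligned}1+u_t^p&=(1+\kappa)(1+\hat u)-(1+3\kappa)(1+\bar u)+(1+2\kappa)\operatorname{Av}(1+u_t^{p_j})\\ &\ge-5\kappa S+(1+2\kappa)\operatorname{Av}(1+u_t^{p_j}).\end{aligned} \tag{4.8}$$

Let $\lambda^{(i)}=2^{-m}\lambda$ be the weight used in trial $i$, and let $S_i$ and $S_{i+1}$ be the values of $S$ before and after it. Put $\chi_i=\lambda^{(i)}S_{i+1}$ if this trial is good, and $\chi_i=0$ otherwise. Put also $\chi_0=0$. The rule for $m$ implies
$$\lambda^{(i)}S_i\le2\chi_{i-1}+2^{-L}S_i.$$
Moreover, $S_i$ does not exceed the number of queries with $r(q)>0$ made in item 1 of this trial.

The expected total weight of the steps of the child is at most $\lambda^{(i)}J^{\ell-1}$. Therefore (4.8) and the lemma for the children give
$$\mathbb E\sum_{\rm kept}\lambda_t(1+u_t^p)\ge(\theta^\ell-10\kappa)\,J^{\ell-1}\,\mathbb E\sum_i\chi_i-2^{-L}(3J)^\ell\,\mathbb En_1.$$
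Here $10\kappa\le\theta^\ell/2$, and $\mathbb E\sum_i\chi_i=J\,\mathbb E\chi_{\rm last}$ by (3.5). If the run is regular and ends with $p+y\ge0$, then $\chi_{\rm last}\ge\lambda/200$ by (4.7). This completes the induction. □

**Theorem 1** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. For all $N\ge1$ and $\beta>0$ there is a randomized method that requests at most $N$ subgradients, at points of $E$, and returns $\hat x\in Q$ such that*
$$\mathbb Ef(\hat x)-f^*\le\frac{C_\delta}{2N^{1-\delta}}\Big[\beta R^2+\frac{M^2}\beta\Big] \tag{4.9}$$
*for every function $f$ of the form (1.3) satisfying (1.2). For $\beta=M/R$ the right-hand side equals $C_\delta MR/N^{1-\delta}$.*

**Proof:**
Consider the main run. Write $u_t=u_t^{p_0}$; all sums over $t$ are over kept steps.

Apply Lemma 3, using $B(p_0/4,\cdot)\ge\Delta(p_0,\cdot)$. By (3.3) and (3.4), the image of $p_0+y+d_{\rm out}$ is $(1+\Omega)r(\hat x)+\langle a,\zeta_0\rangle$. Hence
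$$\mathbb E\sum_t\lambda_tu_t\,r(x_t^+)\ge\mathbb E\Big[(1+\Omega)|r(\hat x)|-|r(x_0)|-2|\langle a,\zeta_0\rangle|-C_0L|\langle a,e^*\rangle|-3^DK^{-3}\rho\Big].$$

Next apply Lemma 4 with $\sigma$ such that $\sigma r(x^*)=-|r(x^*)|$. Every query with $\sigma r(q)>0$ satisfies $|r(x^*)|\le|\langle a,q-x^*\rangle|$. Hence
$$\mathbb E\sum_t\lambda_tu_t\,r(x^*)\le|r(x^*)|\,\mathbb E\Omega+2^{-L}3^DK\;\mathbb E\sum_q|\langle a,q-x^*\rangle|.$$

Subtract the second inequality from the first, integrate with respect to $\mu$, and add the linear part of $f$. By (1.4) and item 3 of Lemma 2, each of the terms containing $\zeta_0$, $\rho$ and $q$ integrates to at most $MR$. For the last one we use that $2^{-L}$ decreases faster than any power of $J$. With (4.2) and (3.2), we obtain
$$\mathbb E\big[(1+\Omega)(f(\hat x)-f^*)\big]\le\mathbb E\sum_t\lambda_t\langle\tilde g_t,x_t^+-x^*\rangle+C_0LM\,\mathbb E\|e^*\|+4MR. \tag{4.10}$$

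The kept steps form an ordinary sequence of dual averaging. By strong convexity, step $t$ increases the minimal value in the definition of $\pi(s)$ by at least $\lambda_t\langle\tilde g_t,x_t^+\rangle+\frac\beta2\|x_t^+-x_t\|^2$. Put $V^2=\mathbb E\sum_t\|x_t^+-x_t\|^2$. Then
$$\mathbb E\sum_t\lambda_t\langle\tilde g_t,x_t^+-x^*\rangle\le\tfrac\beta2(R^2-V^2).$$

Further, $\mathbb E\sum_t\|d_t\|^2\le2V^2+2R^2$ and $K^{1/\gamma-1/2}\le K^{1/L}\le2$. Item 2 of Lemma 2 and Hölder's inequality give
$$\mathbb E\|e^*\|\le L^{O(D^2)}(V+R).$$
Substituting both estimates into (4.10) and maximizing over $V$, we get
$$\mathbb E\big[(1+\Omega)(f(\hat x)-f^*)\big]\le L^{O(D^2)}\big[\beta R^2+M^2/\beta\big].$$

The event $\mathcal A$ depends only on the coins. So we can draw the coins in advance, conditionally on $\mathcal A$, without calling the oracle. Since $f(\hat x)\ge f^*$, this conditioning increases the last expectation by a factor of at most $8\cdot32^D$. The resulting method always makes at most $J^{D+1}L^{O(D)}$ calls, and its expected error is at most
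$$J^{-D}L^{O(D^2)}\big[\beta R^2+M^2/\beta\big].$$

Take $D=\lceil1/\delta\rceil$ and the largest $J$ allowed by the budget $N$. Since $D/(D+1)>1-\delta$, this proves (4.9) for all $N$ above a threshold depending only on $\delta$. For smaller $N$ we return $x_0$ and use (3.2). □

As in [13], the bound does not depend on the linear part $c$. It is also independent of the offsets $b$, the dimension and the number of terms. The method uses only linear combinations of vectors and projections onto $Q$. The lists $\hat{\mathcal P}$ need not be stored, so $L^{O(D)}$ vectors of memory suffice.

However, the constant $C_\delta$ given by our proof is extremely large, so Theorem 1 should be read as a statement about complexity. Also, Lemma 4 holds only in expectation, and so we obtain no dual certificate of accuracy.

## 5 Lower complexity bound

The exponent 1 cannot be exceeded even for a single Euclidean norm. For deterministic methods this goes back to Nemirovsky [10]. For completeness we prove it for randomized methods, using the Wishart argument of [1].

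**Theorem 2** *Let $N\ge2$, $n=4(N+1)$ and $M,R>0$. There is a compact convex set $Q\subset\mathbb R^n$ of diameter $R$ with the following property. For every randomized method that requests values and subgradients at $N$ points and returns $\hat x\in Q$, some function $f(x)=\|Ax\|$ satisfying (1.2) has*
$$\mathbb P\Big(f(\hat x)-f^*>\frac{MR}{4800(N+1)}\Big)\ge\frac12.$$

**Proof:**
By scaling, assume $M=6\sqrt n$ and $R=20\sqrt n$. The accuracy in the statement then equals $0.1$. Let
$$Q=\{(1,v):\ v\in\mathbb R^{n-1},\ \|v\|\le10\sqrt n\}.$$
Suppose that some method reaches this accuracy with probability greater than $\frac12$ on every admissible instance. Let $A$ be a standard Gaussian $m\times n$ matrix, where $m\in\{n-1,n\}$. With probability at least $1-e^{-n/2}$ we have $\|A\|\le3\sqrt n$, and then (1.2) holds.

If $m=n-1$, the kernel of $A$ is a uniformly random line. It meets $Q$ with probability at least $0.92$. Hence $\mathbb P(f(\hat x)\le0.1)\ge0.45$.

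If $m=n$, then $f^*$ is at least the distance from the first column of $A$ to the span of the others. This distance is the absolute value of a standard Gaussian variable. Hence $\mathbb P(f(\hat x)\le0.1)\le0.08$.

Let the oracle return the zero subgradient when $Ax=0$. Then its answers and the value $f(\hat x)$ are determined by $N+1$ adaptive products with $A^TA$. By rotational invariance, the first product reveals only a $\chi^2_m$ variable and an independent standard Gaussian vector. The remaining Schur complement is an independent Wishart matrix with $m-1$ degrees of freedom. By induction, the law of all the products depends on $m$ only through independent variables $\chi^2_{m-j}$, $0\le j\le N$.

For $i\ge n/2$, the Hellinger affinity between $\chi^2_i$ and $\chi^2_{i+1}$ is
$$\frac{\Gamma(i/2+1/4)}{\sqrt{\Gamma(i/2)\,\Gamma(i/2+1/2)}}\ge e^{-1/(8i)}\ge e^{-1/(4n)},$$
because $(\ln\Gamma)''(t)\le2/t$ for $t\ge1$. So the total variation distance between the two experiments is at most $\sqrt{1-e^{-1/8}}<0.35$. This contradicts $0.45-0.08=0.37$. □

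Thus, in high dimension, the randomized oracle complexity of the class (1.2), (1.3) is $(MR/\varepsilon)^{1+o(1)}$. We do not know whether the factor $N^\delta$ in (4.9) can be removed.
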